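# How Much Monotonicity Does Acceleration Need? Tight Bounds for Time-Varying Objectives and Networks with a Connected Skeleton

Claude

*Autonomous unpublished manuscript*

## Abstract

Metelev, Rogozin, Kovalev and Gasnikov accelerate consensus over networks with a connected skeleton by showing that Nesterov's method tolerates a non-increasing sequence of objectives. We determine how far this approach extends. Our objectives are smooth and strongly convex on $\ell_2$, have condition number $\kappa$, and share a minimizer and a minimum value. Our methods are deterministic, first-order, and query only the current objective.

For non-decreasing sequences acceleration is impossible: gradient descent is exactly minimax optimal. If the objective may grow only at every $\tau$-th round, by a factor of at most $1+\eta$, the complexity for $\kappa\ge4$ is $\Theta\big((\sqrt\kappa+\kappa\min\{\eta,1\}/\tau)\log(1/\varepsilon)\big)$. The lower bound persists when $1+\eta$ bounds the growth over the entire run.

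Quadratics behave differently. If the direction of monotonicity is known, the static Chebyshev error is attained exactly, in either direction. Consequently, consensus with a connected skeleton has the same optimal worst-case error as linear gossip over static networks with the same spectral bounds.

## 1 Introduction

We study the time-varying problem

$$\min_x f_k(x),\qquad k=0,1,2,\dots\tag{1}$$

The functions $f_k$ are $L$-smooth and $\mu$-strongly convex, with a common minimizer $x^*$ and a common minimum value. Only $f_k$ is available in round $k$, and the goal is to find $x^*$. We write $\kappa=L/\mu$.

The basic example is consensus over a changing network. There $f_k(x)=\frac12x^\top W_kx$, where $W_k$ is the current graph Laplacian and $x$ ranges over vectors with a prescribed average. A gradient costs one communication round, and the network condition number $\chi$ plays the role of $\kappa$.

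### 1.1 Monotone Networks and Objectives

Metelev et al. [1] show that even slowly changing graphs obstruct acceleration. They also identify a favorable case, in which all graphs contain a common connected *skeleton*. If the nodes never reuse a failed link, then $f_{k+1}\le f_k$ pointwise. Appendix D of [1] proves that Nesterov's method stays accelerated on every such sequence, quadratic or not. Theorem 4.3 of [1] deduces that $\sqrt\chi\log(4\chi)$ rounds reduce the consensus error by a factor $\sqrt2$.

This raises three questions. Does the direction of monotonicity matter? How much growth can be tolerated? Does monotone change cost anything compared with no change?

### 1.2 Related work

The optimal communication complexity of decentralized optimization is proportional to $\sqrt\chi$ for static networks [2] and to $\chi$ for time-varying ones [3]. With weighted Laplacians, two edge changes per round already force the factor $\chi$ [4]. The skeleton scheme is applied to saddle-point problems in [5].

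Rogozin et al. [6] retain acceleration when changes are sufficiently rare. Dvinskikh et al. [7] use restarted Chebyshev iterations under small operator drift or well-separated detected changes. Chebyshev iterations and polynomial filters on unreliable networks are studied in [8, 9], and the sensitivity of Chebyshev realizations to perturbations in [10]. Our Chebyshev bound allows a monotone jump of any admissible size in every round and has no error term.

For a fixed objective, Drori and Taylor [11] found the exact oracle complexity, which is attained by ITEM [12]. Our hard functions are smoothed maxima of affine functions, as in [11]. The new ingredient is to raise the pieces over time.

Gradient descent is known to be optimal under a restricted secant inequality and an error bound [13], a class that includes nonconvex functions. Fast methods must accumulate the errors of an inexact oracle [14]. Neither result restricts the adversary to a monotone sequence of convex functions. The restriction matters, since it completely restores acceleration for quadratics.

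### 1.3 Contributions

Table 1 summarizes the results. There $T_N$ is the Chebyshev polynomial of the first kind, and

$$b=\frac{\kappa+1}{\kappa-1},\qquad \hat\eta=\frac{\eta}{1+\eta},\qquad K=\sqrt\kappa+\frac{\hat\eta\,\kappa}{\tau},\tag{2}$$

with $\hat\eta=1$ when $\eta=\infty$.

**Table 1.** Minimax value of $\|x_N-x^*\|/\|x_0-x^*\|$ for deterministic first-order methods on $\ell_2$.

| Sequence | Lower bound | Upper bound |
|---|---|---|
| non-decreasing | $b^{-N}$ (Cor. 3.2) | $b^{-N}$ (gradient descent) |
| growth $1+\eta$ at every $\tau$-th round, $\kappa\ge4$ | $e^{-30N/K}$ (Th. 3.3) | $2e^{-N/(48K)}$ (Th. 4.6) |
| non-increasing | $(1-\kappa^{-1/2})^N$ [11] | $2(1-\kappa^{-1/2})^N$ (Th. 4.5) |
| quadratic, monotone in a known direction | $1/T_N(b)$ [15] | $1/T_N(b)$ (Th. 4.4) |

The main results are the lower bounds in the first two rows. Reversing the monotonicity assumption of [1] makes it useless in the worst case. Relaxing it to $f_{k+1}\le(1+\eta)f_k$, with the minimum value normalized to zero, preserves the accelerated complexity precisely when $\eta=O(\kappa^{-1/2})$.

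The last row gives an optimal form of Theorem 4.3 of [1]. With a connected skeleton, $\lceil\sqrt\chi/2\rceil$ rounds replace $\sqrt\chi\log(4\chi)$. No linear gossip method has a smaller worst-case error on weighted networks, for any number of rounds.

Section 2 fixes the setting, Section 3 states the lower bounds, and Section 4 gives the matching methods. Proofs are in the supplementary material.

## 2 Definitions and Assumptions

### 2.1 Objective Functions

Fix $L>\mu>0$ and put $q=1/\kappa$.

**Definition 2.1.** A sequence of differentiable functions $f_k:\ell_2\to\mathbb R$ is *admissible* if

$$\tfrac\mu2\|y-x\|^2\le f_k(y)-f_k(x)-\langle\nabla f_k(x),y-x\rangle\le\tfrac L2\|y-x\|^2$$

for all $k,x,y$, and one point $x^*$ minimizes every $f_k$, with $f_k(x^*)=0$.

Let $\mathcal F^\downarrow$ and $\mathcal F^\uparrow$ be the classes of pointwise non-increasing and non-decreasing admissible sequences. Let $\mathcal Q^\downarrow$ and $\mathcal Q^\uparrow$ be their subclasses of quadratics $f_k(x)=\frac12\langle x-x^*,A_k(x-x^*)\rangle$.

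**Definition 2.2.** Let $\eta\in[0,\infty]$ and $\tau\in\mathbb N$.

- $\mathcal F(\eta,\tau)$ consists of the admissible sequences with $f_k\le f_{k-1}$ when $\tau\nmid k$, and $f_k\le(1+\eta)f_{k-1}$ when $\tau\mid k$, $k\ge1$.
- $\mathcal F^\uparrow(\eta,\tau)$ consists of the sequences in $\mathcal F^\uparrow$ with $f_k=f_{k-1}$ when $\tau\nmid k$, and $f_k\le(1+\eta)f_0$ for all $k$.

For $\eta=\infty$ the conditions involving $\eta$ are dropped.

The second class bounds the total growth and is contained in the first. We prove lower bounds for the smaller class and upper bounds for the larger one. Note that $\mathcal F^\uparrow(\infty,1)=\mathcal F^\uparrow$, while $\mathcal F^\uparrow(0,1)$ consists of the static sequences.

### 2.2 Decentralized Communication

In round $k$, a network on $n$ nodes has symmetric link weights $w^k_{ij}\ge0$ and Laplacian $W_k$. Each node knows the current weights of its own links. Unweighted graphs have weights in $\{0,1\}$.

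**Assumption 2.3** (connected skeleton [1]). There are known numbers $\lambda_{\max}>\lambda_{\min}>0$ and fixed symmetric weights $0\le\underline w_{ij}\le\inf_k w^k_{ij}$ such that:

1. $W_k\preceq\lambda_{\max}I$ for all $k$;
2. the second smallest eigenvalue of the Laplacian $\underline W$ of $\underline w$ is at least $\lambda_{\min}$.

Put $\chi=\lambda_{\max}/\lambda_{\min}$ and $b_\chi=(\chi+1)/(\chi-1)$. The *pruned* Laplacian $\hat W_k$ has weights $\hat w_{ij}^k=\min_{l\le k}w^l_{ij}$. For unweighted graphs this is the non-recoverable link rule of [1]. We have

$$\underline W\preceq\hat W_{k+1}\preceq\hat W_k\preceq W_0.\tag{3}$$

For $x\in\mathbb R^n$, let $\bar x$ be the constant vector with the same average. Vector-valued data are treated coordinatewise.

## 3 Lower Bounds

### 3.1 First-order Algorithms

A *method* starts from $x_0$ and knows the class parameters. In round $k$ it chooses a finite set $Y_k\subset\ell_2$ and receives $f_k(y)$ and $\nabla f_k(y)$ for all $y\in Y_k$. It then outputs $x_{k+1}$. Each choice may be any deterministic function of the answers received so far. No span condition is imposed.

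For a class $\mathcal C$, define

$$\operatorname{Err}_N(\mathcal C)=\inf_{\text{methods}}\ \sup_{(f_k)\in\mathcal C,\ x^*\ne x_0}\frac{\|x_N-x^*\|}{\|x_0-x^*\|}.$$

All our upper bounds use one gradient per round and no function values.

### 3.2 Main Results

We begin with objectives that may change in every round.

**Theorem 3.1.** Let $\kappa>1$ and $\eta\in[0,\infty]$. Let $\rho$ be the unique root in $(0,1)$ of

$$(1-\rho)\Big(1-\frac{\rho^2}{1+\eta}\Big)=\frac{1+\rho}{\kappa}.\tag{4}$$

For every method there is a sequence in $\mathcal F^\uparrow(\eta,1)$ with $\|x_0-x^*\|=1$ such that

$$\|x_N-x^*\|\ge\rho^N\qquad\text{for all }N\ge0.$$

At $\eta=0$ the root is $1-\kappa^{-1/2}$, which recovers the static rate of [11]. At $\eta=\infty$ it is $(\kappa-1)/(\kappa+1)$. A gradient step of size $2/(L+\mu)$ contracts the distance to $x^*$ by this factor on every admissible sequence [16, Theorem 2.1.15]. Hence the bound is exact.

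**Corollary 3.2.** For all $\kappa>1$ and $N\ge0$,

$$\operatorname{Err}_N(\mathcal F^\uparrow)=\Big(\frac{\kappa-1}{\kappa+1}\Big)^N.$$

This is also the minimax error over all admissible sequences.

The next theorem makes the changes rare as well as small.

**Theorem 3.3.** Let $\kappa\ge4$, $\eta\in[0,\infty]$ and $\tau\in\mathbb N$, and let $K$ be as in (2). For every method there is a sequence in $\mathcal F^\uparrow(\eta,\tau)$ with $\|x_0-x^*\|=1$ such that

$$\|x_N-x^*\|\ge e^{-30N/K}\qquad\text{for all }N\ge0.$$

Combining this with Theorem 4.6 gives the complexity.

**Corollary 3.4.** Let $\kappa\ge4$ and $0<\varepsilon\le1/2$. On both $\mathcal F^\uparrow(\eta,\tau)$ and $\mathcal F(\eta,\tau)$, the optimal number of rounds for relative error $\varepsilon$ is

$$\Theta\left(\Big(\sqrt\kappa+\frac{\kappa\min\{\eta,1\}}{\tau}\Big)\log\frac1\varepsilon\right),$$

with absolute implied constants.

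We next record three limits for consensus. A *linear gossip method* outputs

$$x+\sum_{r\ge1}\ \sum_{0\le k_1<\dots<k_r<N}c_{k_1\dots k_r}W_{k_r}\cdots W_{k_1}x,$$

where the coefficients depend only on $N,\lambda_{\min},\lambda_{\max}$. With pruning, $\hat W_k$ replaces $W_k$. The relative error is the distance from the output to $\bar x$, divided by $\|x-\bar x\|$.

**Proposition 3.5.** Let $N\ge1$. All networks below satisfy Assumption 2.3.

1. (Classical.) Every linear gossip method has relative error at least $1/T_N(b_\chi)$ on some static weighted network.
2. Let $\lambda_{\min}=1$ and $\lambda_{\max}=n\ge3$. Every linear gossip method without pruning has relative error at least $b_\chi^{-N}$ on some sequence of unweighted graphs on $n$ nodes.
3. For the same parameters, the usual Chebyshev iteration, even with pruning, has relative error $(2N-1)/T_N(b_\chi)$ on some unweighted network that changes once.

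Thus linear gossip needs to discard links in order to exploit a skeleton. Discarding links does not suffice for the usual Chebyshev iteration, which can amplify the error by a factor of order $\sqrt\chi$ at $N\approx\sqrt\chi$.

### 3.3 Discussion

**Why the direction matters.** Proofs of acceleration compare an upper model of an earlier objective with a lower model of a later one. The comparison survives when the objective decreases. In our construction, each step of progress exposes a new affine piece, and the adversary raises pieces before they are exposed. This cancels the accumulated decrease in function value. Each piece is raised only once and the objective is built from their maximum, so the total growth stays small. For example, one percent of total growth already forces $\Omega(\kappa\log(1/\varepsilon))$ rounds.

**Scope of the lower bounds.** Theorems 3.1 and 3.3 concern the general principle in Appendix D of [1]. They do not imply that linear consensus over growing networks is slow, and Theorem 4.4 shows that it is not. Access to only the current objective is essential, since a method that could keep querying $f_0$ would face a static problem.

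## 4 Accelerated Methods for Monotone Networks and Objectives

### 4.1 Chebyshev Gossip with Non-Recoverable Links

We keep the Chebyshev recurrence but change its initialization and its output.

**Algorithm 1.** Each node $i$, holding $x_i$, does the following.

1. Set $u_i^0=x_i$ and $u_i^{-1}=-x_i$.
2. For $k=0,\dots,N-1$, update the pruned weights and compute
$$u_i^{k+1}=2b_\chi u_i^k-u_i^{k-1}-\frac4{\lambda_{\max}-\lambda_{\min}}\sum_j\hat w^k_{ij}(u_i^k-u_j^k).$$
3. Return $(P_Nx)_i=\dfrac{u_i^N-u_i^{N-1}}{2T_N(b_\chi)}$.

On a static network, the iterates are Chebyshev polynomials of the fourth kind, and the output is the usual Chebyshev output. On a changing network the two procedures differ.

**Theorem 4.1.** Under Assumption 2.3, the map $P_N$ is linear, fixes constant vectors and preserves the average. For all $N$ and $x$,

$$\|P_Nx-\bar x\|\le\frac{\|x-\bar x\|}{T_N(b_\chi)}\le\frac{\|x-\bar x\|}{\cosh(2N/\sqrt\chi)}.$$

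The first bound matches Proposition 3.5(1). The algorithm sends one vector per round and needs neither restarts nor global detection of failures.

**Corollary 4.2.** Let Assumption 2.3 hold, and let each node store a fixed $L$-smooth, $\mu$-strongly convex function on $\mathbb R^d$. Their sum can be minimized to accuracy $\varepsilon$ with $O(\sqrt{\chi\kappa}\log(1/\varepsilon))$ communication rounds and $O(\sqrt\kappa\log(1/\varepsilon))$ gradients per node.

These are the optimal orders for static networks [2].

### 4.2 Monotone Quadratics

Theorem 4.1 rests on the following inequality, in which the operators need not commute.

**Lemma 4.3.** Let $-I\preceq B_0\preceq\dots\preceq B_{N-1}\preceq I$ be self-adjoint operators on a real Hilbert space. If

$$u_{-1}=-u_0,\qquad u_{k+1}=2B_ku_k-u_{k-1}\quad(0\le k<N),$$

then $\|u_N-u_{N-1}\|\le2\|u_0\|$.

The proof uses a potential constructed backwards from the last iterate. Its summation by parts is in the spirit of multiplier arguments for time-varying gains [17]. A change of sign handles the other direction of monotonicity.

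**Theorem 4.4.** For all $\kappa>1$ and $N\ge1$,

$$\operatorname{Err}_N(\mathcal Q^\downarrow)=\operatorname{Err}_N(\mathcal Q^\uparrow)=\frac1{T_N(b)}.$$

### 4.3 General Objectives

The distance guarantee in Appendix D of [1] decays as $(1-\kappa^{-1/2})^{N/2}$. The optimal exponent is twice as large.

**Theorem 4.5.** For all $\kappa>1$ and $N\ge0$,

$$(1-\kappa^{-1/2})^N\le\operatorname{Err}_N(\mathcal F^\downarrow)\le2(1-\kappa^{-1/2})^N.$$

The method and its potential are those of ITEM [12]. What we add is that the inequalities they need remain valid for non-increasing sequences.

To allow growth, we discount the weights of Nesterov's method at the rounds where growth may occur. This method uses $\eta$ and $\tau$.

**Theorem 4.6.** For all $\kappa>1$, $\eta\in[0,\infty]$, $\tau\in\mathbb N$ and $N\ge0$,

$$\operatorname{Err}_N(\mathcal F(\eta,\tau))\le2e^{-N/(48K)}.$$

## 5 Conclusion

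The monotonicity principle of [1] can be sharpened to the optimal static rate, both for general objectives and for consensus with a skeleton. It can be reversed for quadratics. For general objectives it cannot, and relative growth of order $\kappa^{-1/2}$ per round is the most that full acceleration tolerates.

Our construction does not require the increments $f_{k+1}-f_k$ to be convex. We leave open the complexity under that extra condition, which holds for growing finite sums. We also leave open the extension of the lower bounds to arbitrary randomized methods.

# Supplementary material

## A Proofs of Theorems 3.1 and 3.3

By scaling and translation, assume $L=1$, $\mu=q$ and $x_0=0$. Put $\nu=1-q$.

### A.1 The construction

Take $\rho\in(0,1)$, $t\in[0,1]$, $S>0$ and $\tau\in\mathbb N$, with $t>0$ if $\tau>1$. Set

$$\omega=t^{1/\tau},\qquad S_k=S\omega^{\,k\bmod\tau},$$

where $0^0=1$. We will choose the parameters so that

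$$(1-q-\omega\rho^2)S_k\ \ge\ \frac{(S_k+q\rho^2)^2}{1-\rho^2}+q^2\rho^2\qquad\text{for all }k.\tag{5}$$

Given an orthonormal sequence $e_0,e_1,\dots$, define

$$r_k=\sqrt{1-\rho^2}\sum_{j\ge k}\rho^je_j,\qquad x^*=r_0,\qquad g_k=qr_{k+1}-\frac{S_k+q\rho^2}{\sqrt{1-\rho^2}}\,\rho^ke_k.$$

Then $\|r_k\|=\rho^k$. With $s_k=\rho^{2k}S_k>0$, we have

$$\langle g_k,x^*\rangle=-s_k,\qquad\langle g_i,g_k\rangle=-qs_k\quad(i<k),\qquad\nu s_k-\|g_k\|^2\ge\omega\rho^2s_k.\tag{6}$$

The first identity is a direct computation. The second holds because $g_i$ agrees with $qx^*$ in all coordinates $j>i$. The inequality is (5) multiplied by $\rho^{2k}$.

Call $\lfloor j/\tau\rfloor$ the *block* of $j$. Let $C_k$ be the closed convex hull of

$$\{0\}\ \cup\ \{g_j:\lfloor j/\tau\rfloor\le\lfloor k/\tau\rfloor\}\ \cup\ \{tg_j:\lfloor j/\tau\rfloor>\lfloor k/\tau\rfloor\}.$$

The hard sequence is

$$f_k(x)=\frac q2\|x-x^*\|^2+\max_{v\in C_k}\Big\{\langle v,x-x^*\rangle-\frac{\|v\|^2}{2\nu}\Big\}.\tag{7}$$

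**Lemma A.1.** The sequence (7) belongs to $\mathcal F^\uparrow(1/t-1,\tau)$, where $1/0=\infty$.

*Proof.* The maximum in (7) is convex in $x$. Its gradient is the unique maximizer $\operatorname{Proj}_{C_k}(\nu(x-x^*))$, which is $\nu$-Lipschitz. So $f_k$ is $1$-smooth and $q$-strongly convex. Since $0\in C_k$, we have $f_k\ge0=f_k(x^*)$.

The sets $C_k$ are constant within blocks. They increase with $k$ because $tg_j\in[0,g_j]$. The same therefore holds for $f_k$.

Finally, $tC_k\subseteq C_0$, and for every $z$,

$$\langle tv,z\rangle-\frac{\|tv\|^2}{2\nu}\ge t\Big(\langle v,z\rangle-\frac{\|v\|^2}{2\nu}\Big).$$

Hence $f_0\ge tf_k$. ∎

**Lemma A.2.** Assume (5), and let $y\perp e_j$ for all $j\ge k$. Then $f_k(y)$ and $\nabla f_k(y)$ are determined by $y$, the vectors $e_0,\dots,e_k$ and the scalar parameters.

*Proof.* Let $v$ be the projection of $\nu(y-x^*)$ onto $\operatorname{conv}\{g_0,\dots,g_k\}\subseteq C_k$, and put $d=\nu(y-x^*)-v$. We first show that $v$ is also the projection onto $C_k$. It suffices to check that $\langle d,w\rangle\le\langle d,v\rangle$ for every generator $w$ of $C_k$.

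For $w=g_i$ with $i\le k$, this holds by the definition of $v$. By (6), $\langle v,g_k\rangle\le\|g_k\|^2$. Since $y\perp g_k$,

$$\langle d,v\rangle\ge\langle d,g_k\rangle\ge\nu s_k-\|g_k\|^2\ge\omega\rho^2s_k\ge0.\tag{8}$$

This covers $w=0$. For $j>k$, (6) gives $\langle d,g_j\rangle=\nu s_j+qs_j=s_j$. There are two cases.

- If $j$ is in the block of $k$, then $S_j\le\omega S_k$, so $s_j\le\omega\rho^2s_k$.
- If $j$ is in a later block, then $tS_j\le\omega^\tau S\le\omega S_k$, so $ts_j\le\omega\rho^2s_k$.

By (8), the remaining generators satisfy the required inequality. Thus the maximum in (7) at $y$ may be taken over $\operatorname{conv}\{g_0,\dots,g_k\}$.

Now put $x'=x^*-r_{k+1}$ and $g_i'=g_i-qr_{k+1}$ for $i\le k$. These are fixed linear combinations of $e_0,\dots,e_k$. Write $v=qr_{k+1}+v'$. Since $y\perp r_{k+1}$,

$$f_k(y)=\frac q2\|y-x'\|^2+\max_{v'\in\operatorname{conv}\{g_0',\dots,g_k'\}}\Big\{\langle v',y-x'\rangle-\frac{\|v'\|^2}{2\nu}\Big\}-\frac{q\rho^{2k+2}}{2\nu}.$$

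Moreover, $\nabla f_k(y)=q(y-x^*)+v=q(y-x')+v'$, where $v'$ is the maximizer. Neither formula involves $e_j$ for $j>k$. ∎

**Lemma A.3.** Assume (5). For every method, the vectors $e_j$ can be chosen so that $\|x_N-x^*\|\ge\rho^N$ for all $N$.

*Proof.* We use the standard resisting oracle. At the start of round $k$, the earlier answers determine $x_k$ and $Y_k$. Choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$, to $x_0,\dots,x_k$, and to $Y_0\cup\dots\cup Y_k$. Answer the queries using the formulas of Lemma A.2.

This defines an infinite orthonormal sequence. Each $y\in Y_k$ is orthogonal to all $e_j$ with $j\ge k$, so every answer is correct for the resulting functions (7). Also $x_N\perp e_j$ for $j\ge N$. Therefore $\|x_N-x^*\|\ge\|r_N\|=\rho^N$. ∎

### A.2 Proof of Theorem 3.1

On $[0,1]$, the left side of (4) decreases from $1$ to $0$, and the right side increases from $q<1$. So the root exists and is unique.

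Take $\tau=1$, $\omega=t=1/(1+\eta)$ and $S_k=S=q\rho$. By (4),

$$1-q-t\rho^2=\frac{2q\rho}{1-\rho}.$$

Both sides of (5) then equal $2q^2\rho^2/(1-\rho)$. Lemmas A.1 and A.3 complete the proof. ∎

### A.3 Proof of Theorem 3.3

We use the inequality $1-z\ge e^{-2z}$ for $0\le z\le1/2$.

Suppose first that $\hat\eta\kappa/\tau\le14\sqrt\kappa$. Then $K\le15\sqrt\kappa$. Theorem 3.1 with $\eta=0$ supplies a static sequence with error at least

$$(1-\sqrt q)^N\ge e^{-2N/\sqrt\kappa}\ge e^{-30N/K}.$$

Otherwise, put $u=14q\tau/\hat\eta$. Then $u<\sqrt q\le1/2$ and $K\le15/u$. Choose

$$\rho^2=1-u,\qquad t=\frac1{1+\min\{\eta,1\}},\qquad S=2q.$$

Since $t\ge1/2$, all $S_k$ lie in $[q,2q]$. Hence $(S_k+q\rho^2)^2/S_k\le9q/2$ and $q^2\rho^2/S_k\le q$. Condition (5) now follows from

$$1-\omega\rho^2\ge1-\omega\ge\frac{1-t}{\tau}\ge\frac{\hat\eta}{2\tau}=\frac{7q}u\ge2q+\frac{9q}{2u}.$$

Lemmas A.1 and A.3 give a sequence in $\mathcal F^\uparrow(\eta,\tau)$ with error at least $(1-u)^{N/2}\ge e^{-uN}\ge e^{-15N/K}$. ∎

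## B Proof of Proposition 3.5

Suppose that $\bar x=0$ and $W_kx=\lambda_kx$ for all $k$. A linear gossip method then outputs $p(\lambda_0,\dots,\lambda_{N-1})x$, where $p$ is affine in each variable and $p(0,\dots,0)=1$.

**Part 1.** Two nodes joined by a link of weight $\lambda/2$ realize any constant $\lambda\in[\lambda_{\min},\lambda_{\max}]$. The polynomial $p(\lambda,\dots,\lambda)$ has degree at most $N$ and equals $1$ at zero. By Chebyshev's extremal theorem, its modulus is at least $1/T_N(b_\chi)$ somewhere on the interval.

**Part 2.** Let each graph be either a fixed star on $n$ nodes or the complete graph. The star is a skeleton, and $\chi=n$. Let $x$ equal $1$ and $-1$ at two leaves and $0$ elsewhere. It has eigenvalue $1$ for the star and $n$ for the complete graph.

Every affine function $a$ satisfies

$$|a(0)|=\frac{|n\,a(1)-a(n)|}{n-1}\le b_\chi\max\{|a(1)|,|a(n)|\}.$$

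Applying this to each variable in turn gives $1\le b_\chi^N\max_{\{1,n\}^N}|p|$.

**Part 3.** Put $B_k=b_\chi I-2\hat W_k/(n-1)$. The usual iteration is $v_0=x$, $v_1=B_0x$, $v_{k+1}=2B_kv_k-v_{k-1}$, with output $v_N/T_N(b_\chi)$. Use the complete graph in round $0$ and the star afterwards, with the same $x$ as above. Then $B_0x=-x$ and $B_kx=x$ for $k\ge1$. Hence $v_N=(1-2N)x$. ∎

## C Chebyshev Method over Monotone Operators

### C.1 Proof of Lemma 4.3

Set $s_N=(u_N+u_{N-1})/4$, and define $s_{N-1},\dots,s_0$ by $s_k+s_{k+1}=u_k$. For $0\le k\le N$, let

$$\Phi_k=2\langle s_k,u_k+u_{k-1}\rangle-2\|s_k\|^2-\langle u_k,u_{k-1}\rangle.$$

Fix $k<N$ and put $w=s_{k+1}-s_k$. Substituting $s_{k+1}=(u_k+w)/2$ and $s_k=(u_k-w)/2$ gives

$$\Phi_{k+1}=\langle w,u_{k+1}\rangle+\tfrac12\|u_k\|^2-\tfrac12\|w\|^2,$$

$$\Phi_k=-\langle w,u_{k-1}\rangle+\tfrac12\|u_k\|^2-\tfrac12\|w\|^2.$$

By the recurrence and the symmetry of $B_k$,

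$$\Phi_{k+1}-\Phi_k=2\langle w,B_ku_k\rangle=2\langle s_{k+1},B_ks_{k+1}\rangle-2\langle s_k,B_ks_k\rangle.$$

Summing over $k$ and using the operator inequalities, we obtain

$$
\begin{aligned}
\Phi_N-\Phi_0&=2\langle s_N,B_{N-1}s_N\rangle-2\langle s_0,B_0s_0\rangle-2\sum_{k=1}^{N-1}\langle s_k,(B_k-B_{k-1})s_k\rangle\\
&\le2\|s_N\|^2+2\|s_0\|^2.
\end{aligned}
$$

The conditions $u_{-1}=-u_0$ and $u_N+u_{N-1}=4s_N$ give

$$\Phi_0=\|u_0\|^2-2\|s_0\|^2,\qquad\Phi_N=2\|s_N\|^2+\tfrac14\|u_N-u_{N-1}\|^2.$$

Substitution leaves $\frac14\|u_N-u_{N-1}\|^2\le\|u_0\|^2$. ∎

### C.2 Proof of Theorem 4.4

**Upper bound.** Take $\sigma=-1$ for $\mathcal Q^\downarrow$ and $\sigma=1$ for $\mathcal Q^\uparrow$. Define

$$\pi_{-1}=\sigma,\qquad\pi_0=1,\qquad\pi_{k+1}=2b\pi_k-\pi_{k-1}.$$

Since $b>1$, induction gives $\pi_{k+1}>\pi_k\ge1$ for $k\ge0$. Also

$$\pi_N+\sigma\pi_{N-1}=2T_N(b),\tag{9}$$

because both sides satisfy the same recurrence and agree at $N=0,1$.

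Starting from $y_{-1}=y_0=x_0$, run

$$\pi_{k+1}y_{k+1}=2b\pi_ky_k-\pi_{k-1}y_{k-1}-\frac{4\pi_k}{L-\mu}\nabla f_k(y_k),$$

and output $x_N=(\pi_Ny_N+\sigma\pi_{N-1}y_{N-1})/(2T_N(b))$.

Put $u_k=\pi_k(y_k-x^*)$ and $B_k=bI-2A_k/(L-\mu)$. Then $-I\preceq B_k\preceq I$, and

$$u_{-1}=\sigma u_0,\qquad u_{k+1}=2B_ku_k-u_{k-1},\qquad x_N-x^*=\frac{u_N+\sigma u_{N-1}}{2T_N(b)}.$$

For $\mathcal Q^\downarrow$ the operators $B_k$ are non-decreasing, and Lemma 4.3 applies directly. For $\mathcal Q^\uparrow$, apply it to $(-1)^ku_k$ and $-B_k$. In both cases $\|x_N-x^*\|\le\|x_0-x^*\|/T_N(b)$.

**Lower bound.** This is the classical static bound (cf. [15]), which we prove for our oracle model. Let $\mu=\lambda_0<\dots<\lambda_N=L$ be the points at which $T_N(b-2\lambda/(L-\mu))$ takes the values $(-1)^j$. Let $l_j$ be their Lagrange polynomials. The sign of $l_j(0)$ is $(-1)^j$, so $\sum_j|l_j(0)|=T_N(b)$.

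Take $A=\operatorname{diag}(\lambda_j)$ and the unit vector $x^*$ with $(x_j^*)^2=|l_j(0)|/T_N(b)$. If $\deg p\le N$ and $p(0)=1$, then

$$\|p(A)x^*\|\ge\sum_j(x^*_j)^2|p(\lambda_j)|\ge\frac{\big|\sum_jl_j(0)p(\lambda_j)\big|}{T_N(b)}=\frac1{T_N(b)}.$$

Let $e_0,\dots,e_N$ be the Gram–Schmidt basis of $Ax^*,\dots,A^{N+1}x^*$. The display says that $|\langle x^*,e_N\rangle|\ge1/T_N(b)$. In this basis $A$ is tridiagonal and $Ax^*$ is parallel to $e_0$.

Embed the basis in $\ell_2$ and extend $A$ by $\mu I$ on the orthogonal complement. At any $y\perp e_k,\dots,e_N$, the value and gradient of $\frac12\langle y-x^*,A(y-x^*)\rangle$ depend only on $y,e_0,\dots,e_k$. Taking $x_0=0$ and choosing the embedding as in Lemma A.3 makes $x_N\perp e_N$. This proves the bound. ∎

### C.3 Proofs of Theorem 4.1 and Corollary 4.2

Algorithm 1 is the recurrence of Lemma 4.3 with $B_k=b_\chi I-2\hat W_k/(\lambda_{\max}-\lambda_{\min})$. The constant vectors and the zero-sum vectors form invariant subspaces.

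On constant vectors $B_k=b_\chi I$, so $P_N$ is the identity there by (9). On zero-sum vectors, (3) gives $-I\preceq B_k\preceq B_{k+1}\preceq I$. Lemma 4.3 then bounds the norm of $P_N$ on that subspace by $1/T_N(b_\chi)$. Finally,

$$T_N(b_\chi)=\cosh\Big(N\ln\frac{\sqrt\chi+1}{\sqrt\chi-1}\Big)\ge\cosh\frac{2N}{\sqrt\chi}.$$

This proves Theorem 4.1.

For the corollary we use the following guarantee for ADOM+ [3]. Suppose that iteration $j$ has access to a matrix $M_j$, not necessarily symmetric, that annihilates constants, has zero-sum range, and satisfies

$$\|M_jx-x\|^2\le(1-1/\chi')\|x\|^2\quad\text{for all zero-sum }x.$$

Then $O(\chi'\sqrt\kappa\log(1/\varepsilon))$ iterations suffice. Each iteration uses one gradient per node and applies $M_j$ to a constant number of vectors in parallel.

Take $M_j=I-P_N$, computed on the $j$-th window of $N=\lceil\sqrt\chi/2\rceil$ rounds. Since $\cosh1>\sqrt2$, the hypotheses hold with $\chi'=2$. ∎

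## D Accelerated Methods over Time-Varying Functions

Both methods below are translation invariant. We may therefore assume $x^*=0$ and, after scaling, $L=1$ and $\mu=q$.

### D.1 Proof of Theorem 4.5

The lower bound is Theorem 3.1 with $\eta=0$.

**The method.** Let $\gamma_0=1$, and let $\gamma_{k+1}$ be the larger root of

$$(\gamma-\gamma_k)^2=q(\gamma^2-1).$$

Then $\gamma_1=(1+q)/(1-q)$, and the sequence increases. Put $a_k=\gamma_k^2-1$ and $d_k=\gamma_{k+1}-\gamma_k$. These satisfy

$$qa_{k+1}=d_k^2,\qquad(1-q)a_{k+1}-a_k=2\gamma_kd_k.\tag{10}$$

With $p_0=x_0$ and $\beta_k=a_k/((1-q)a_{k+1})$, ITEM reads

$$y_k=\beta_kp_k+(1-\beta_k)x_k,\qquad g_k=\nabla f_k(y_k),$$

$$p_{k+1}=y_k-g_k,\qquad w_k=y_k-g_k/q,\qquad\gamma_{k+1}x_{k+1}=\gamma_kx_k+d_kw_k.$$

**Three inequalities.** Put $F_k=f_k(y_k)-\|g_k\|^2/2$ and $G_k=f_k(y_k)-\|g_k\|^2/(2q)$. Smoothness and strong convexity give a lower and an upper model:

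$$G_k+\tfrac q2\|x-w_k\|^2\le f_k(x)\le F_k+\tfrac12\|x-p_{k+1}\|^2.$$

Let $c=q/(2(1-q))$. Minimizing the difference of the two sides over $x$ shows that

$$F+\tfrac12\|x-p\|^2\ge G+\tfrac q2\|x-w\|^2\ \text{ for all }x\quad\Longleftrightarrow\quad F-G\ge c\|p-w\|^2.\tag{11}$$

Since $F_k-G_k=c\|p_{k+1}-w_k\|^2$, we may define

$$H_k=F_k/c-\|p_{k+1}\|^2=G_k/c+\|w_k\|^2-2\langle w_k,p_{k+1}\rangle.$$

Combine the models with $f_k\ge\frac q2\|\cdot\|^2$, with $\frac12\|\cdot\|^2\ge f_k$, and, for $k\ge1$, with $f_{k-1}\ge f_k$. By (11) we obtain, respectively,

$$H_k\ge0,\qquad H_k\le-2\langle w_k,p_{k+1}\rangle,\qquad H_k\le H_{k-1}+2\langle w_k,p_k-p_{k+1}\rangle.$$

**The potential.** Add the last two inequalities with weights $(a_{k+1}-a_k)/2$ and $a_k/2$. For $k=0$ the second weight vanishes, and we set $H_{-1}=0$. Using $p_{k+1}=(1-q)y_k+qw_k$ and (10), we get

$$
\begin{aligned}
\tfrac12(a_{k+1}H_k-a_kH_{k-1})&\le\langle w_k,a_kp_k-a_{k+1}p_{k+1}\rangle\\
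&=-2\gamma_kd_k\langle w_k,x_k\rangle-d_k^2\|w_k\|^2\\
&=\gamma_k^2\|x_k\|^2-\gamma_{k+1}^2\|x_{k+1}\|^2.
\end{aligned}
$$

Summing and using $H_{N-1}\ge0$ yields $\|x_N\|\le\|x_0\|/\gamma_N$.

**Growth of $\gamma_N$.** Define $h>0$ by $e^{-h}=1-\sqrt q$. Write $\gamma_k=\cosh s$ with $s\ge0$, and let $\gamma'=\cosh(s+h)$. Since $1+\sqrt q\le e^h$,

$$\gamma'-\sqrt q\,\sinh(s+h)=\tfrac12\big(e^s+(1+\sqrt q)e^{-s-h}\big)\le\gamma_k.$$

Thus $(\gamma'-\gamma_k)^2\le q(\gamma'^2-1)$, which implies $\gamma_{k+1}\ge\gamma'$. By induction, $\gamma_N\ge\cosh(Nh)\ge\frac12(1-\sqrt q)^{-N}$. ∎

### D.2 Proof of Theorem 4.6

**The method.** Put $a_{-1}=0$. For $k\ge0$, let

$$\tilde a_k=\begin{cases}a_{k-1}/\sqrt{1+\eta},&\tau\mid k,\\ a_{k-1},&\tau\nmid k,\end{cases}$$

where the first expression is $0$ if $\eta=\infty$. Let $a_k$ be the larger root of

$$P(a)=a^2-a-(1-qa)\tilde a_k^2.$$

If $0\le\tilde a_k\le\sqrt\kappa$, then $P(1)\le0$, $P(\tilde a_k)\le0$ and $P(\sqrt\kappa)\ge0$. By induction, $\max\{1,\tilde a_k\}\le a_k\le\sqrt\kappa$.

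Set $\alpha_k=1/a_k$ and $\delta_k=qa_k$, both in $(0,1]$. Starting from $p_0=x_0$, run

$$y_k=\frac{(1-\alpha_k)p_k+\alpha_k(1-\delta_k)x_k}{1-q},\qquad g_k=\nabla f_k(y_k),$$

$$m_k=(1-\delta_k)x_k+\delta_ky_k,\qquad p_{k+1}=y_k-g_k,\qquad x_{k+1}=m_k-a_kg_k.$$

**The potential.** We have the three standard inequalities

$$f_k(p_{k+1})\le f_k(y_k)-\tfrac12\|g_k\|^2,$$

$$f_k(y_k)\le f_k(p_k)+\langle g_k,y_k-p_k\rangle,\qquad f_k(y_k)\le\langle g_k,y_k\rangle-\tfrac q2\|y_k\|^2.$$

Add them with weights $1$, $1-\alpha_k$ and $\alpha_k$, and multiply by $2a_k^2$. Since $y_k-(1-\alpha_k)p_k=\alpha_km_k$, this gives

$$2a_k^2f_k(p_{k+1})\le2(a_k^2-a_k)f_k(p_k)+2a_k\langle g_k,m_k\rangle-\delta_k\|y_k\|^2-a_k^2\|g_k\|^2.$$

By convexity of the squared norm,

$$\|x_{k+1}\|^2\le(1-\delta_k)\|x_k\|^2+\delta_k\|y_k\|^2-2a_k\langle g_k,m_k\rangle+a_k^2\|g_k\|^2.$$

Adding these two bounds and using $P(a_k)=0$, we obtain

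$$\|x_{k+1}\|^2+2a_k^2f_k(p_{k+1})\le(1-\delta_k)\big(\|x_k\|^2+2\tilde a_k^2f_k(p_k)\big).$$

Now $\tilde a_0=0$, and Definition 2.2 gives $\tilde a_k^2f_k\le a_{k-1}^2f_{k-1}$ for $k\ge1$. Therefore

$$\|x_N\|^2\le\exp\Big(-q\sum_{k<N}a_k\Big)\|x_0\|^2.\tag{12}$$

**The weights.** From $a_k^2-\tilde a_k^2=a_k(1-q\tilde a_k^2)$ we get $a_k-\tilde a_k\ge(1-q\tilde a_k^2)/2$. Hence $a_k\ge\min\{\tilde a_k+3/8,\ \sqrt\kappa/2\}$.

Let $M=\min\{\sqrt\kappa/2,\ \tau/(8\hat\eta)\}$, where the second term is infinite if $\eta=0$. Since $1/\sqrt{1+\eta}\ge1-\hat\eta$, for $i\ge0$ and $0\le j<\tau$ we have

$$a_{i\tau+j}\ge\min\big\{(1-\hat\eta)a_{i\tau-1}+\tfrac38(j+1),\ M\big\}.\tag{13}$$

*Case $\hat\eta\le1/2$.* Since $\hat\eta M\le\tau/8$, induction on $i$ in (13) gives $a_{i\tau-1}\ge\min\{i\tau/4,M\}$. Applying (13) again gives $a_k\ge\min\{(k+1)/8,M/2\}$. Thus $\sum_{k<N}a_k\ge MN/2-2M^2$.

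*Case $\hat\eta>1/2$.* Here $M<\tau/4$. By (13), each block has at most $8M/3$ indices with $a_k<M$. At most $N/\tau+1$ blocks meet $\{0,\dots,N-1\}$. Thus $\sum_{k<N}a_k\ge MN/3-8M^2/3$.

In both cases the sum is at least $MN/3-3M^2$. Since $qM^2\le1/4$ and $qM\ge1/(8K)$, inequality (12) yields

$$\|x_N\|\le e^{3/8}e^{-N/(48K)}\|x_0\|\le2e^{-N/(48K)}\|x_0\|.\qquad∎$$
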